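# How Feature Pairing Can Make a Randomly Initialized Network Learn Any Function

Claude

*Autonomous unpublished manuscript*

## Abstract

When a shortcut explains most labels, what a model learns from its other features depends on which majority samples still carry gradient. Anonymous (2026) showed that the pairing of robust and shortcut features changes correction times in a two-feature model. We prove that in deep networks pairing can decide the entire outcome. Consider a tanh network of any depth, trained alongside two factorized shortcut weights, and any labeling rule that is not linear. For every function the network can represent, some pairing makes gradient flow from a random initialization converge to that function, with arbitrarily small error and failure probability. All labels are correct, the distribution is fixed before the initialization is drawn, and no overparameterization is needed. The pairing is arbitrarily close to the independent one and shares its marginals and its moments up to any chosen order. One pairing can hold any finite list of targets, and the frequency of the counterexamples then selects which target is learned. The shortcut weights act as a memory: they record the network's responses to some samples and then activate other samples suited to that network.

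**Keywords:** shortcut learning, feature pairing, learning dynamics, global convergence, machine teaching

## 1 Introduction

A classifier that can read the label from an image's background has little reason to study the image (Geirhos et al., 2020). The shortcut raises margins and starves other features of gradient (Pezeshki et al., 2021). LaBonte & Muthukumar (2026) prove this suppression for two-layer networks on XOR data. Samples with a weak shortcut keep their gradient longest, so it matters which images they contain. How much of the learned function can this choice determine?

Anonymous (2026) isolated the question by varying only the *feature pairing*, the coupling of robust and shortcut features in the majority data. With one scalar robust feature, pairings with equal marginals and covariance give different correction times, because different majority samples dominate as training proceeds. Their experiments find accuracy gaps in small tanh networks. Their theory does not cover such networks.

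We show that the effect has no limit beyond what the network can represent. With marginals, counterexamples, and counterexample frequencies all fixed, the pairing can assign an arbitrary learned function to each frequency. Suppose, for example, that the labels are the signs of a teacher network. A randomly initialized student of the same size can recover the teacher at one frequency and its negative at another, from the same majority distribution.

Earlier ways of steering training use more control or conclude less. Curricula, iterative teaching, and ordering attacks choose when each sample appears (Bengio et al., 2009; Liu et al., 2017; Shumailov et al., 2021). Model-targeted poisoning makes a target stationary (Koh et al., 2022; Lu et al., 2023). That does not ensure training reaches it, since tanh losses can have suboptimal minima (Ding et al., 2019). Dataset distillation treats random initializations empirically (Wang et al., 2018), and Medvedev et al. (2026) study training distributions chosen to make learning tractable. Abbe & Sandon (2020) obtain universality by designing the network and its initialization. To our knowledge, no earlier theorem takes a standard deep network from a random initialization to an arbitrary target on a fixed distribution.

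The obstacle is that different initializations need different teaching, while the data cannot change. The teacher of Liu et al. (2018) handles an unknown student by examining it first. We show that a fixed distribution can conduct such an examination itself.

The paper makes three contributions:

- Two shortcut weights let a fixed distribution measure a network, store the result, and run a curriculum that depends on it (Proposition 3.1).
- Correctly labeled samples near any nonlinear decision boundary can move a deep tanh network in every parameter direction (Lemma 4.2).
- Together these give convergence to arbitrary targets, selected by counterexample frequency (Theorem 4.1).

## 2 Problem Setup

We follow the image/background model of Anonymous (2026, Appendix B.2), with two background coordinates and with the image scale absorbed into the output layer.

**Data distribution.** Images lie in $X=[-1,1]^d$, $d\ge3$, and follow a law $\mu$ with an almost everywhere positive density. Labels are given by a measurable rule $y:X\to\{-1,1\}$. The rule is *linear* if $y\varphi\ge0$ almost everywhere for some nonzero affine function $\varphi$. Each sample also has a background

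$$
x_{\mathrm s}=\begin{cases}y(x)\,a,&\text{majority sample},\\-y(x)\,b,&\text{counterexample},\end{cases}\qquad a,b\in(0,\infty)^2. \tag{1}
$$

Majority pairs $(x,a)$ follow a law $P$. Counterexamples have frequency $\epsilon$, a fixed $b$, and an arbitrary image law $\mu_{\mathrm{ce}}$, which may be a single image.

**Model and training.** The prediction is $g_\theta(x)+w\cdot x_{\mathrm s}$, where $w_i=u_iv_i$. The image network has $D\ge1$ hidden layers, each of width at least two:

$$
z^1=W^1x+c^1,\qquad z^{l+1}=W^{l+1}\tanh z^l+c^{l+1},\qquad g_\theta=z^{D+1}\in\mathbb R. \tag{2}
$$

Here $\theta\in\mathbb R^p$ collects all weights and biases. Let $\ell(m)=\log(1+e^{-m})$ and $q=-\ell'$. All parameters $(\theta,u,v)$ follow gradient flow on

$$
L=(1-\epsilon)\,\mathbb E_P\,\ell(yg_\theta+w\cdot a)+\epsilon\,\mathbb E_{\mu_{\mathrm{ce}}}\ell(yg_\theta-w\cdot b). \tag{3}
$$

The initialization has any law under which $\theta(0)$ has a density and $u_i(0)=v_i(0)>0$. The factors then stay equal, and $\dot w_i=-2w_i\,\partial L/\partial w_i$.

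**Controlled comparison.** Given a finitely supported background law $\Pi$, a *pairing* is a coupling $P$ of $\mu$ and $\Pi$. The independent pairing is $Q=\mu\times\Pi$. We call $P$ *$(\delta,K)$-matched* if

$$
\|P-Q\|_{\mathrm{TV}}\le\delta,\qquad \mathbb E_P[a_1^ia_2^j\mid x]=\mathbb E_\Pi[a_1^ia_2^j]\quad(0\le i,j\le K). \tag{4}
$$

In particular, $P$ and $Q$ share all joint moments of order at most $K$.

**Learned function.** When training converges, the learned function is $g_{\theta(\infty)}$. It is the model's prediction on a neutral background.

## 3 How Fixed Data Can Examine and Teach a Network

### 3.1 Shortcut Weights as Clock and Memory

A *lesson* is an image law $\nu$ with bounded density relative to $\mu$. Its loss is

$$
F_\nu(\theta)=\log\mathbb E_\nu\,e^{-y(x)g_\theta(x)}. \tag{5}
$$

We build $P$ from *blocks*. Each block has a mass, a lesson, and one background $a=(\alpha+\beta,\alpha-\beta)$. Put

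$$
s=w_1+w_2,\qquad r=(w_1-w_2)/s,
$$

so that $w\cdot a=s(\alpha+\beta r)$. A block's *gradient weight* $\lambda$ is its probability in the training mixture times $\mathbb E_\nu\,q(yg_\theta+w\cdot a)$. Summed over blocks, the majority contributes

$$
\dot s/s=2\sum\lambda\,(\alpha+\beta r),\qquad \dot r=2(1-r^2)\sum\lambda\,\beta. \tag{6}
$$

At large margins, $\lambda$ is nearly proportional to the mass times $e^{F_\nu(\theta)-s(\alpha+\beta r)}$, and the block adds nearly $-\lambda\nabla F_\nu$ to $\dot\theta$.

As $s$ grows, dominance passes to rarer blocks with weaker backgrounds, so $s$ is a clock. Such concentration on small margins is familiar from linear classification (Soudry et al., 2018; Xiao & Jia, 2026).

The second coordinate is a memory. When two blocks with different $\beta$ are active together, their shares depend on $\theta$, and $r$ records those shares. When $\beta=0$, the multiplicative updates preserve $r$ while $s$ grows. A tiny difference in $r$ thus becomes a large difference in margins, which can select the next active block.

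### 3.2 From a Program to a Distribution

Let $\sigma(t)=1/(1+e^{-t})$. A *probe* is a function

$$
R(\theta)=\sum_{j=1}^J\gamma_j\,\sigma\big(F_{\nu_j}(\theta)-F_\mu(\theta)+o_j\big), \tag{7}
$$

with lessons $\nu_j$ and real numbers $\gamma_j,o_j$. Let $\Theta$ be a compact set on which $R(\theta)$ is within $1/8$ of an integer *code* $k(\theta)\in\{0,\dots,k_{\max}\}$.

A *program* consists of a probe, a duration $\Delta>0$, and finitely many steps. A *common* step specifies one lesson. A *branching* step specifies one lesson per code. The *run* from $\theta_0\in\Theta$ follows $\dot\theta=-\nabla F_\nu$ for time $\Delta$ at each step, using the lesson for $k(\theta_0)$. We require all runs to exist.

A common step is a *stop* if every run begins it in the interior of one of finitely many closed balls, on whose boundaries $-\nabla F_\nu$ points strictly inward.

Table 1 converts a program into blocks, using a small $\kappa$ and a large $A$. Stage $j$ has strength $\alpha_j$ and begins at $s=s_j$, where

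$$
s_j=s_1e^{j-1}\ \ (1\le j\le J+1),\qquad s_{J+2}=A^4,\qquad s_{j+1}=s_je^{2\alpha_j\Delta}\ \ (j\ge J+2).
$$

The constant $s_1$ is set in Appendix A.1. The unnormalized masses are

$$
M_0=1,\qquad M_j=M_{j-1}e^{-(\alpha_{j-1}-\alpha_j)s_j}. \tag{8}
$$

**Table 1: Blocks that execute a program.** Each stage $j\ge J+2$ corresponds to one step.

| Stage | $\alpha_j$ | Block $(\alpha,\beta)$ | Lesson | Mass |
|---|---|---|---|---|
| Reset, $j=0$ | $3A$ | $(3A,A)$ and $(3A,-A)$ | $\mu$ | $1$ each |
| Probe, $1\le j\le J$ | $A\big(2-\frac j{J+1}\big)$ | $(\alpha_j,0)$ | $\mu$ | $M_j$ |
| | | $(\alpha_j,\gamma_j\alpha_j/A)$ | $\nu_j$ | $e^{o_j}M_j$ |
| Wait, $j=J+1$ | $A$ | $(A,0)$ | $\mu$ | $M_j$ |
| Common step | $\frac\kappa{j-J-1}$ | $(\alpha_j,0)$ | its lesson | $M_j$ |
| Branching step, each $k$ | $\frac\kappa{j-J-1}$ | $(\alpha_j+k^2A^{-3},\,-2kA^{-2})$ | lesson for $k$ | $M_j$ |

**Proposition 3.1 (Execution by fixed data).** *Fix a program, a compact set $\mathcal W\subset(0,\infty)^2$, $\delta>0$, and $K\ge1$. For all sufficiently small $\kappa$ and then all sufficiently large $A$, the blocks extend to a $(\delta,K)$-matched pairing with the following property. Each stop has a frequency $\epsilon\in(0,1/2)$ at which training converges from every $(\theta(0),w(0))\in\Theta\times\mathcal W$, with $\theta(\infty)$ in one of that stop's balls. Later stops have smaller frequencies. The background law and the frequencies do not depend on the lessons.*

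The counterexamples halt the clock, and their frequency determines where. Their direct gradient on the image network is only of relative size $O(\kappa)$. They act through the majority samples they keep active, which is the indirect pathway of Anonymous (2026). Appendix A.1 gives the proof.

## 4 Learned Functions and Counterexample Frequencies

### 4.1 Arbitrary Targets under Matched Statistics

**Theorem 4.1 (Pairing determines the learned function).** *Suppose $y$ is not linear. Fix the architecture, the initialization law, and the counterexamples. Let $\mathcal H$ be the set of functions $g_\theta$ with $\theta$ in a given bounded set, and let $\delta>0$ and $n,K\ge1$.*

*There are a background law $\Pi$ and frequencies $\frac12>\epsilon_1>\dots>\epsilon_n>0$ with the following property. For every list $h_1,\dots,h_n\in\mathcal H$, there is a $(\delta,K)$-matched pairing of $\mu$ and $\Pi$ such that, with probability at least $1-\delta$ over the initialization, training at each frequency $\epsilon_i$ converges and*

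$$
\sup_{x\in X}\big|g_{\theta(\infty)}(x)-h_i(x)\big|\le\delta. \tag{9}
$$

Only the pairing depends on the list, and the targets need have no relation to the labels. If $y=\operatorname{sign}h$ for some $h\in\mathcal H$, take $h_1=h$ and $h_2=-h$. For small $\delta$, the learned function is right on nearly all images at frequency $\epsilon_1$ and wrong on nearly all at $\epsilon_2$.

### 4.2 What Correct Labels Can Teach

The *decision boundary* $Z$ is the set of interior points of $X$ whose every neighborhood contains both labels with positive measure. Near $\xi\in Z$, correct labels can push $g_\theta(\xi)$ in either direction. These pushes turn out to control every parameter.

Let $G$ be the finite group that permutes the units within hidden layers and flips their signs. It acts orthogonally on $\theta$ and preserves $g_\theta$, so it commutes with every lesson's gradient flow.

**Lemma 4.2 (Gradients on the boundary).** *If $y$ is not linear, there is a connected open set $\Omega\subset\mathbb R^p$ such that $G\Omega$ has full measure and, for every $\theta\in\Omega$, the vectors $\nabla_\theta g_\theta(\xi)$, $\xi\in Z$, span $\mathbb R^p$.*

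With all inputs allowed, full rank is due to Fukumizu (1996) for one hidden layer and to Grohs & Trödler (2026) for any depth. Lemma 4.2 uses only the boundary of an arbitrary measurable rule.

**Lemma 4.3 (Moving and holding).** *(a) Any point of $\Omega$ can be carried into any nonempty open subset of $\Omega$ by the gradient flows of finitely many lessons, run for rational times. (b) Every sufficiently small closed ball centered at a point of $\Omega$ has a holding lesson $\nu$: $\nabla^2F_\nu\succ0$ on the ball, and $-\nabla F_\nu$ points strictly inward on its boundary.*

The lessons in (a) depend on the starting point. A probe identifies that point closely enough to choose among finitely many curricula. Appendices A.2 and A.3 prove the lemmas and the theorem.

### 4.3 Finite Datasets and the Role of the Hypotheses

**Corollary 4.4 (Counterexample counts).** *In Theorem 4.1, replace the population by $N$ independent majority records and $k$ independent counterexamples, equally weighted, with $k/(N+k)\to\epsilon_i$. For large $N$, training converges and (9) holds with probability at least $1-2\delta$.*

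Neither the nonlinearity of the rule nor the dependence in the pairing can be dropped.

**Proposition 4.5 (Two obstructions).** *Suppose training converges. (a) If $D=1$ and $y\varphi\ge0$ on $X$ for a nonzero affine $\varphi$, the learned function is constant under every pairing. (b) If $P=Q$ and $\mu_{\mathrm{ce}}=\mu$, then $\mathbb E_\mu[y\,g_{\theta(\infty)}]\ge0$.*

Both statements are proved in Appendix A.4.

## 5 Discussion and Conclusion

Marginals, finitely many moments, and closeness to independence place no general restriction on the function a deep network learns beside a shortcut. A guarantee has to control the samples with the weakest shortcuts, however rare they are. Likewise, checking labels and shuffling the data does not rule out adaptive teaching, because the model's own weights can store the teacher's state.

The theorem is qualitative. The background law is constructed, $\log(1/\epsilon_i)$ has order $A^5$, and we do not bound $A$. We make no claim about practical training budgets or typical datasets. The shortcut also has its own branch and remains in use at the limit. It is open whether one shortcut coordinate suffices, and how much of this control survives at inverse-polynomial frequencies.

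## A Theoretical Analysis

We use four published results.

- **Łojasiewicz (1984).** A bounded gradient-flow trajectory of a real-analytic function converges to a critical point.
- **Ax (1971).** If real-analytic functions $f_1,\dots,f_m$ on a ball are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m$ over $\mathbb R$.
- **Stratification** (Bierstone & Milman, 1988). The zero set of a nonzero real-analytic function on $\mathbb R^d$ is locally an analytic hypersurface, except on a closed set that is a countable union of submanifolds of dimension at most $d-2$.
- **Fefferman (1994).** There is a null set $\mathcal N\subset\mathbb R^p$ such that $\theta,\theta'\notin\mathcal N$ and $g_\theta=g_{\theta'}$ on $\mathbb R^d$ imply $\theta'\in G\theta$. His networks also apply the activation at the output, which is immaterial because it is injective.

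### A.1 Executing a Program

We prove Proposition 3.1. All backgrounds in Table 1 are positive for large $A$. Choose

$$
\log s_1=2+\max_{\mathcal W}\big(\log s+8\operatorname{artanh}|r|\big).
$$

**Marginals and moments.** Let $\Gamma=\{5A,6A,\dots,(5+K)A\}^2$. Let $\mathcal L_e$, $e\in\Gamma$, be its Lagrange polynomials, of degree at most $K$ in each variable. For each $e$, add a *correction block* with background $e$, mass one, and image density

$$
1-\sum_{(M,a,\nu)}M\,\mathcal L_e(a)\Big(\frac{d\nu}{d\mu}-1\Big) \tag{A.1}
$$

relative to $\mu$. The sum runs over the masses, backgrounds, and lessons in Table 1. Then normalize all masses.

The values $\mathcal L_e(a)$ are bounded in $A$, and every block of the table with $\nu\ne\mu$ has mass $O(e^{-cA})$. Thus (A.1) is a probability density, and the total variation distance to the independent pairing is $O(e^{-cA})$. For every monomial $\pi$ in (4), interpolation gives $\sum_e\pi(e)\mathcal L_e(a)=\pi(a)$. Hence $\sum M\pi(a)(d\nu/d\mu-1)=0$ when the correction blocks are included. The case $\pi=1$ shows that the image marginal is $\mu$, and the other cases give (4). Masses and backgrounds do not involve the lessons.

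**Frequency and conventions.** Fix a stop, at stage $j_*$, and set

$$
s_{\mathrm{in}}=s_{j_*}^{3/4}s_{j_*+1}^{1/4},\qquad s_*=(s_{j_*}s_{j_*+1})^{1/2},\qquad \epsilon=M_{j_*}e^{-\alpha_{j_*}s_*}. \tag{A.2}
$$

By (8), $\epsilon$ is the value at $s_*$ of the decreasing function $\max_jM_je^{-\alpha_js}$. So later stops have smaller frequencies, and all frequencies tend to zero as $A\to\infty$.

Write $\tau=\log s$ and $\rho=Ar$. Fix $\eta\in(0,1)$ smaller than one eighth of every stage's length in $\tau$. Limits are taken as $A\to\infty$, uniformly over $\Theta\times\mathcal W$. Constants in $O(\eta)$ do not depend on $\eta$.

We work while $\theta$ stays within distance one of the compact set formed by the runs and the balls. The estimates below keep $\theta$ strictly inside that region for small $\eta$ and large $A$, so this restriction never takes effect. A gradient weight is *negligible* if it is an $O(e^{-cA})$ fraction of the total. Factors polynomial in $A$ preserve this property.

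**Which blocks matter.** Majority margins are bounded below, so each block's weight is within constant factors of its mass times $e^{-s(\alpha+\beta r)}$. Every stage $j$ contains a block of mass $M_j$ with $\alpha+\beta r\le\alpha_j$. For all $|r|\le1$, the deviation $|\alpha+\beta r-\alpha_j|$ is $A|r|$ in the reset, $O(1)$ in a probe stage, and $O(A^{-2})$ afterwards. Adjacent stages satisfy

$$
\frac{M_je^{-\alpha_js}}{M_{j-1}e^{-\alpha_{j-1}s}}=e^{(\alpha_{j-1}-\alpha_j)(s-s_j)}. \tag{A.3}
$$

The gap $\alpha_{j-1}-\alpha_j$ is at least $cA$ for $j\le J+2$. For larger $j$ it is at least $c$, and $s_j\ge A^4$. For $s\ge s_-:=\min_{\mathcal W}s$, comparison with an adjacent stage gives the following facts.

1. A block of stage $j\ge1$ is negligible unless $s_je^{-\eta}\le s\le s_{j+1}e^{\eta}$. We never consider $s$ beyond the last stage.
2. Reset blocks are negligible if $s\ge s_1e^\eta$ and $|r|\le A^{-1/2}$. They are also negligible for all $r$ if $s\ge A^4$, since their weight is $O(e^{-2As})$ and the wait block has weight $e^{-As-O(A)}$.
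3. Correction blocks are always negligible, by comparison with the reset.
4. For $s\le s_{\mathrm{in}}$, the counterexamples are negligible. Their weight is at most $\epsilon$, while stage $j_*$ has weight at least $c\epsilon e^{\alpha_{j_*}(s_*-s)}$.

Thus $s$ increases until it reaches $s_{\mathrm{in}}$. It does so in finite time, because its speed is bounded below for fixed $A$. Up to errors $O(e^{-cA})$, equation (6) gives

$$
\frac{d\theta}{d\tau}=-\frac{\sum\lambda\nabla F_\nu}{2\sum\lambda(\alpha+\beta r)},\qquad
\frac{d\rho}{d\tau}=(1-r^2)\frac{A\sum\lambda\beta}{\sum\lambda(\alpha+\beta r)}. \tag{A.4}
$$

The sums run over the blocks not excluded by facts 1–3. These blocks have margins at least $cA$, which justifies replacing $q(m)$ by $e^{-m}$.

**The network initially stands still.** For $s\le A^4e^{-\eta}$, every block in (A.4) has $\alpha+\beta r\ge A/2$. This range has length $O(\log A)$ in $\tau$. Throughout it,

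$$
\theta=\theta(0)+O(A^{-1}\log A). \tag{A.5}
$$

**Reset.** The two reset blocks share their mass and lesson, so their joint contribution to $\dot r$ always has the sign of $-r$. For $s\le s_1e^{-\eta}$, only these blocks remain in (A.4), and

$$
\frac{d|r|}{d\tau}\le-\tfrac15(1-r^2)\tanh(s_-A|r|)+O(e^{-cA}).
$$

Hence $\operatorname{artanh}|r|$ falls at rate at least $1/8$ until $|r|\le1/(s_-A)$. One further unit of $\tau$ gives $|r|=O(e^{-cA})$. Our choice of $s_1$ leaves time for both phases.

Every other block in Table 1 has $A|\beta|/(\alpha+\beta r)=O(1)$, and so contributes $O(1)$ to $d\rho/d\tau$. Therefore $\rho=O(\eta)+o(1)$ at $s=s_1e^\eta$.

**Probe and wait.** While $\rho$ is bounded, fact 2 applies. Consider probe stage $j$, at distance more than $\eta$ in $\tau$ from its ends. There $s\beta r=O(1/A)$, so by (A.5) the second block has share

$$
\sigma\big(F_{\nu_j}(\theta(0))-F_\mu(\theta(0))+o_j\big)+o(1).
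$$

By (A.4), $d\rho/d\tau$ equals $\gamma_j$ times this share, up to $o(1)$. Each probe stage has length one, and the windows around the switches contribute $O(\eta)$.

The wait and common blocks have $\beta=0$. Branching blocks contribute $O(1/A)$ over a bounded range of $\tau$. So $\rho$ stays bounded, and from the end of the probe until $s=s_{\mathrm{in}}$,

$$
\rho=R(\theta(0))+O(\eta)+o(1). \tag{A.6}
$$

For small $\eta$ and large $A$, this is within $1/4$ of the code $k=k(\theta(0))$.

**Steps.** In a branching stage, the block for code $k'$ has

$$
\alpha+\beta r=\alpha_j+A^{-3}\big[(\rho-k')^2-\rho^2\big].
$$

If $k'\ne k$ and $s\ge A^4$, its background margin exceeds that of block $k$ by at least $A/2$, so it is negligible. Away from the switches, each step therefore follows

$$
\frac{d\theta}{d\tau}=-\frac{\nabla F_\nu(\theta)}{2\alpha_j}+o(1),
$$

where $\nu$ is the lesson used by the run. The stage has length $2\alpha_j\Delta$, which corresponds to flow time $\Delta$. Near the switches, $d\theta/d\tau$ is bounded.

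By Grönwall's inequality and (A.5), $\theta$ stays within $O(\eta)+o(1)$ of the run. During the stop, the run remains in the interior of one of the balls. By compactness, for small $\eta$ and large $A$, every trajectory has $\theta$ in the interior of such a ball $B$ when $s=s_{\mathrm{in}}$.

**Stopping.** Let $F$ be the stop's lesson loss, $\alpha=\alpha_{j_*}\le\kappa$, and $b_-=\min(b_1,b_2)$. Suppose $\theta\in B$ and $s_{\mathrm{in}}\le s\le s_*e^\eta$. By facts 1–3, for every $|r|\le1$ all other majority blocks are negligible. The stop's block has weight

$$
\lambda=(1+o(1))\,c_0\,\epsilon\,e^{\alpha(s_*-s)+F(\theta)},
$$

where $c_0\asymp1$ is the normalizing factor. Counterexample margins tend to $-\infty$, so

$$
\frac{\dot s}{2s}=(1+o(1))\lambda\alpha-(1+o(1))\,\epsilon\,\frac{w\cdot b}{s}. \tag{A.7}
$$

Define $\bar s=s_*+O(1)$ by $c_0e^{\alpha(s_*-\bar s)+\max_BF}=b_-/(2\kappa)$. Since $w\cdot b\ge sb_-$, equation (A.7) gives $\dot s<0$ at $s=\bar s$. It gives $\dot s>0$ at $s=s_{\mathrm{in}}$. Between these values,

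$$
\epsilon\le\frac{3\kappa}{b_-}\,e^{\max_BF-\min_BF}\,\lambda .
$$

The counterexamples contribute at most $\epsilon\sup_{B\times X}|\nabla_\theta g|$ to $\dot\theta$. Hence

$$
\dot\theta=-\lambda\big[\nabla F(\theta)+O(\kappa)+o(1)\big],
$$

where the constant in $O(\kappa)$ depends only on $B$, $F$, $b$, and the architecture. For sufficiently small $\kappa$, this field points strictly inward on $\partial B$. The compact region

$$
\mathcal T=\{\theta\in B,\ w\ge0,\ s_{\mathrm{in}}\le s\le\bar s\} \tag{A.8}
$$

is therefore forward invariant, and the trajectory enters it. The loss is real-analytic in $(\theta,u,v)$, so the trajectory converges by Łojasiewicz's theorem. ∎

### A.2 Gradients on the Decision Boundary

**Proof of Lemma 4.2.** A *patch* is the image in $\mathbb R^d$ of a ball under a real-analytic map.

*Reduction to patches.* We claim there are one or two patches such that:

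- each has an affine hull of dimension at least $d-1$;
- their union lies in no hyperplane;
- every real-analytic function on $\mathbb R^d$ that vanishes on $Z$ vanishes on them.

If only the zero function vanishes on $Z$, take an open ball. Otherwise $Z$ lies in a proper analytic zero set. Let $S$ be its hypersurface part and $S'$ its exceptional part.

The label is almost everywhere constant on each connected open subset of $X$ that avoids $Z$. Near a point of $Z\cap S$, the two sides of $S$ must therefore carry different labels. So $Z$ contains a hypersurface patch through that point.

Suppose $Z\cap S$ lay in a hyperplane. Each open side of the hyperplane within the cube remains connected after removing $S'$, and then avoids $Z$. The label would be constant on each side, so $y$ would be linear. Thus $Z\cap S$ lies in no hyperplane. Take one patch in $Z$. If it is flat, take a second through a point outside its hyperplane. This proves the claim.

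*A base field for one patch.* Regard the coordinates of $x$ as functions on the patch's parameter ball, and let $\mathbb K=\mathbb R(x)$. Call a sequence of analytic functions $f_1,\dots,f_m$ a *tower* if it is $\mathbb Q$-linearly independent modulo constants and $f_i\in\mathbb K(e^{f_1},\dots,e^{f_{i-1}})$ for each $i$. Its *defect* is

$$
m-\operatorname{trdeg}_{\mathbb K}\mathbb K(e^{f_1},\dots,e^{f_m}).
$$

By Ax's theorem, the defect is at most $d$. Fix a tower of maximal defect, in the spirit of the predimension arguments of Zilber (2005). Put

$$
\mathbb K_0=\mathbb K(e^{f_1},\dots,e^{f_m}),\qquad V=\mathbb R+\mathbb Qf_1+\dots+\mathbb Qf_m\subset\mathbb K_0.
$$

By maximality, the new exponentials in any extension of this tower are algebraically independent over $\mathbb K_0$.

*Independence of the hidden units.* Impose three conditions on $\theta$:

1. $\omega^\top W^1x\notin V$ for every nonzero rational vector $\omega$.
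2. $\omega^\top W^l\ne0$ for every nonzero rational vector $\omega$ and $2\le l\le D$.
3. $W^l$ has no zero column for $2\le l\le D$.

They fail only on a countable union of affine subspaces of codimension at least two. For condition 1, this holds because $V/\mathbb R$ is countable and the patch's affine hull has dimension at least $d-1\ge2$. For conditions 2 and 3, it holds because hidden widths are at least two.

Write $t^l=\tanh z^l$ and $\mathbb K_l=\mathbb K_{l-1}(t^l)=\mathbb K_{l-1}(e^{2z^l})$. We show by induction that the entries of $2z^1,\dots,2z^l$ extend the tower. For $l=1$ this is condition 1. If it holds for $l<D$, the entries of $t^l$ are algebraically independent over $\mathbb K_{l-1}$. A rational relation involving $z^{l+1}$ would put some $\omega^\top W^{l+1}t^l$ in $\mathbb K_{l-1}$, contradicting condition 2. So for every $l\le D$, the entries of $t^l$ are algebraically independent over $\mathbb K_{l-1}$.

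*Full rank.* Assume also that all output weights are positive. Let a prime denote differentiation in a fixed parameter direction, and suppose $g_\theta'=0$ on the patch. The entries of $(z^l)'$ lie in $\mathbb K_{l-1}$, and

$$
(z^{l+1}_i)'=(c^{l+1}_i)'+\sum_j(W^{l+1}_{ij})'\,t^l_j+\sum_jW^{l+1}_{ij}\big(1-(t^l_j)^2\big)(z^l_j)'.
$$

Suppose the left side vanishes for all $i$. View the right side as a polynomial in $t^l$ over $\mathbb K_{l-1}$. Its quadratic coefficients give $(z^l)'=0$, since $W^{l+1}$ has no zero column. The remaining coefficients give $(W^{l+1})'=0$ and $(c^{l+1})'=0$.

Descending from $l=D$, we find that the direction vanishes above the first layer and that $(W^1)'x+(c^1)'=0$ on the patch. Now impose the conditions for both patches. A direction orthogonal to every $\nabla_\theta g_\theta(\xi)$, $\xi\in Z$, has $g_\theta'=0$ on both. Their union lies in no hyperplane, so the direction is zero.

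*Connectedness.* Let $O$ be the convex open set where all output weights are positive, and let $E$ be the union of the excluded subspaces. For $\theta\notin E$, the lines through $\theta$ that meet $E$ cover a null set. Any two points of $O\setminus E$ are therefore joined within $O\setminus E$ by two segments through a generic third point.

Let $\Omega$ be the open subset of $O$ on which the boundary gradients span. It contains the dense connected set $O\setminus E$, so it is connected and has full measure in $O$. Sign flips give $G\Omega$ full measure in $\mathbb R^p$. ∎

**Proof of Lemma 4.3.** For $\xi\in Z$, let $\nu_{\xi,\pm}$ be $\mu$ conditioned on $\{y=\pm1,\ |x-\xi|<\zeta\}$. These are lessons. As $\zeta\to0$, their losses converge to $\mp g_\theta(\xi)$ in $C^2$ on compact parameter sets.

(a) Call two points equivalent if they are joined within $\Omega$ by finitely many integral curves of the fields $\pm\nabla_\theta g_\theta(\xi)$, $\xi\in Z$. At any point, some $p$ of these fields form a basis. The inverse function theorem, applied to the composition of their flows, shows that each equivalence class is open. Since $\Omega$ is connected, there is only one class. The endpoint of such a path stays in the given open set when the durations are perturbed to rationals and the fields are replaced by lessons with small $\zeta$.

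(b) Let $\theta^*$ be the center. Choose $\xi_1,\dots,\xi_p\in Z$ whose gradients at $\theta^*$ form a basis. Mix the lessons $\nu_{\xi_i,\pm}$ with weights proportional to $e^{\pm g_{\theta^*}(\xi_i)}$. As $\zeta\to0$, the loss of the mixture converges in $C^2$ to

$$
\log\sum_{i=1}^p\cosh\big(g_\theta(\xi_i)-g_{\theta^*}(\xi_i)\big)+\text{const}.
$$

At $\theta^*$, this function has zero gradient and Hessian $p^{-1}\sum_i\nabla g(\xi_i)\nabla g(\xi_i)^\top\succ0$. It has both required properties on every small ball, and they persist for small $\zeta$. ∎

### A.3 Reading the Initialization

Write $d_G(\theta,\theta')$ for the distance between the orbits $G\theta$ and $G\theta'$.

**Lemma A.1 (Coding by a probe).** *Let $\Theta_0\subset\mathbb R^p\setminus\mathcal N$ be compact, and let $\varrho,\delta>0$. There are a probe $R$ and a compact set $\Theta\subset\Theta_0$ with $\Pr[\theta(0)\in\Theta_0\setminus\Theta]\le\delta$ such that $R$ is within $1/8$ of a nonnegative integer on $\Theta$. Points of $\Theta$ with the same code satisfy $d_G<\varrho$.*

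*Proof.* Put $\phi_\nu=F_\nu-F_\mu$. Suppose $\theta,\theta'\in\Theta_0$ satisfy $\phi_\nu(\theta)=\phi_\nu(\theta')$ for every lesson. Conditioning $\mu$ on arbitrary sets shows that $y(g_\theta-g_{\theta'})$ is almost everywhere constant. The difference $g_\theta-g_{\theta'}$ is continuous and $y$ is not almost everywhere constant, so the constant is zero. Analyticity and Fefferman's theorem then give $d_G(\theta,\theta')=0$.

The pairs in $\Theta_0^2$ with $d_G\ge\varrho$ form a compact set. Hence there are finitely many functions $\phi_1,\dots,\phi_m$ of this form, and $\zeta>0$, such that each such pair differs by more than $\zeta$ in some $\phi_i$.

Cut an interval containing all their values on $\Theta_0$ into $I$ subintervals of length at most $\zeta$. Choose cut points that each $\phi_i(\theta(0))$ hits with probability zero. Obtain $\Theta$ by deleting the parameters for which some $\phi_i$ lies in a small open neighborhood of a cut point. For small neighborhoods, this removes probability at most $\delta$.

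We now use staircase functions, as in Kolmogorov (1957). Choose a continuous $\psi_i$ equal to $(j-1)I^{i-1}$ on what remains of the $j$th subinterval. On $\Theta$, the integer $\sum_i\psi_i(\phi_i)$ determines the subinterval containing each $\phi_i$. So equal values imply $d_G<\varrho$.

Finally, translates of $\sigma$ span a dense subspace of the continuous functions on a compact interval. Indeed, $\sigma(t+o)=\sum_{l\ge1}(-1)^{l-1}e^{l(t+o)}$ for very negative $o$. A signed measure annihilating all translates thus annihilates every $e^{lt}$, $l\ge1$, and vanishes by the Weierstrass theorem. Approximating each $\psi_i$ within $1/(8m)$ gives a probe of the form (7). ∎

**Proof of Theorem 4.1.**

*Targets.* Since $G\Omega$ is dense, there are finitely many points of $\Omega$ whose functions approximate every $h\in\mathcal H$ within $\delta/2$ on $X$. Around each, choose a closed ball in $\Omega$ on which the function changes by at most $\delta/2$, together with a holding lesson. It suffices to treat the finitely many lists $B_1,\dots,B_n$ of these balls.

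*Initializations.* Choose compact sets $\Theta_0\subset G\Omega\setminus\mathcal N$ and $\mathcal W\subset(0,\infty)^2$ that contain $\theta(0)$ and $w(0)$, respectively, with probability at least $1-\delta/3$ each.

Fix $\theta\in\Theta_0$ and a ball $B$. By Lemma 4.3(a), one sequence of lessons carries a $G$-invariant open neighborhood of $\theta$ into $G\operatorname{int}B$. Take finite subcovers of $\Theta_0$, one for each ball, and let $\varrho$ be a common Lebesgue number for $d_G$. Apply Lemma A.1 with this $\varrho$ and with $\delta/3$. For each code and each ball $B$, a single sequence now carries all points of $\Theta$ with that code into $G\operatorname{int}B$. The initialization lies in $\Theta\times\mathcal W$ with probability at least $1-\delta$.

*The program.* Given a list, begin with branching steps that carry each code class into $G\operatorname{int}B_1$. Unused codes receive arbitrary lessons. Continue with common steps using the holding lesson of $B_1$, the first of which is a stop.

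The holding loss is strongly convex on $B_1$, so its flow contracts $B_1$ to a single point of $\Omega$. Lemma 4.3(a) gives a sequence carrying a neighborhood of that point into $\operatorname{int}B_2$. Hold long enough to enter this neighborhood, and then run that sequence as common steps. By symmetry, all runs arrive in $G\operatorname{int}B_2$. Repeat for the remaining balls.

Only finitely many durations occur over all lists, and all can be taken rational. Repeating lessons gives every step one common duration $\Delta$. Extra holding steps keep runs inside their balls and inside any smaller ball about the minimizer. With this padding, all codes and lists use the same numbers of branching and common steps, with the stops in the same positions.

*Conclusion.* Apply Proposition 3.1 with one $\kappa$ and one $A$ for all these programs. They differ only in their lessons, so they share $\Pi$ and $\epsilon_1>\dots>\epsilon_n$. At frequency $\epsilon_i$, training from $\Theta\times\mathcal W$ converges with $\theta(\infty)\in GB_i$. This gives (9). ∎

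### A.4 Finite Datasets and Obstructions

**Proof of Corollary 4.4.** Fix the pairing. Every population trajectory from $\Theta\times\mathcal W$ lies strictly inside a region (A.8) after a finite time, which is uniform by compactness. By the uniform law of large numbers, the empirical vector field in $(\theta,w)$ converges almost surely to the population field on compact sets. So for large $N$, the empirical trajectories enter the same regions.

The strict inward inequalities on the faces $\theta\in\partial B$, $s=s_{\mathrm{in}}$, and $s=\bar s$ persist, and the weights stay positive. The regions therefore remain forward invariant. The empirical loss is analytic, so Łojasiewicz's theorem gives convergence. ∎

**Proof of Proposition 4.5.** A limit of gradient flow is a critical point.

(a) Suppose hidden unit $j$ has a nonzero output weight $W^2_j$. Add a small positive multiple of $\operatorname{sign}(W^2_j)\varphi$ to its preactivation. Each margin has derivative $|W_j^2|\,(1-\tanh^2z^1_j)\,y\varphi\ge0$, which is positive almost everywhere. The loss has negative derivative, a contradiction. So all output weights vanish.

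(b) Put $m=y(x)g_\theta(x)$. Stationarity under scaling of the output layer gives $\mathbb E_\mu[\omega(m)\,m]=0$, where

$$
\omega(m)=(1-\epsilon)\,\mathbb E_\Pi\,q(m+w\cdot a)+\epsilon\,q(m-w\cdot b).
$$

This function is positive and decreasing, so $\omega(m)\,m\le\omega(0)\,m$. Taking expectations gives $\mathbb E_\mu[m]\ge0$. ∎
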